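\documentclass{article}
\usepackage{times,amsmath,amsthm}
\usepackage[square]{natbib}

\newcommand{\mm}{\mbox{\textsc{MinMaxP}}}
\newcommand{\mmg}{\mbox{\textsc{MinMaxP}$_{\gamma}$}}
\newcommand{\mml}{\mbox{\textsc{MinMax2P}$_{\lambda}$}}
\newcommand{\mon}{\mbox{\textsc{MidOrNearest}}}
\newtheorem{theorem}{Theorem}

\title{Facility Location using Truncated Predictions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Walsh's theorem on the consistency and robustness of \mmg, a strategy proof mechanism that locates one facility on the unit interval using a truncated prediction of the optimal location. The proof covers every truncation level, treats maximum distance and minimum utility together, and shows that all the bounds are tight for two or more agents. The factor of 2 for distance, rewritten in terms of utility, gives both utility bounds. The argument extends to any common utility function that is positive and non-increasing in distance. We also find the exact minimum utility guarantees of Walsh's truncated mechanism for two facilities, correcting the constants stated for it.
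\end{abstract}

\section{Introduction}

A mechanism that is given a prediction faces two tests. Its consistency is its worst approximation ratio when the prediction is right, and its robustness is its worst ratio over all predictions. For locating a facility on a line, \citet{agrawal} showed that their \mm\ mechanism is 1-consistent and 2-robust for the maximum distance that an agent travels.

Our starting point is the work of \citet{walsh25}, who showed that on $[0,1]$ this mechanism has unbounded robustness for the minimum utility, where utility is one minus distance. His remedy, \mmg, first truncates the prediction to $[\gamma,1-\gamma]$. His central result (Theorem~3 of that paper) gives the consistency and robustness of \mmg\ for both objectives and all $\gamma\in[0,1/2]$. Its proof consists of four case analyses, one for each guarantee. These list eighteen cases, some dismissed by symmetry, and maximize the approximation ratio region by region.

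We prove the whole theorem from the definitions, with {\bf no maximization over instances}. A facility between the extreme agents is within a factor of 2 of the optimal maximum distance. Equivalently, if it achieves minimum utility $u$, then the optimal minimum utility is at most $(1+u)/2$. So we need only bound $u$ from below. Walsh's two utility ratios turn out to be {\bf one function}, $(1+u)/(2u)$, evaluated at $u=\gamma$ and at $u=1-\gamma$.

\section{Related work}

For a fixed prediction, \mmg\ is one of the generalized median mechanisms of \citet{moulin}, and our check of strategy proofness is the usual one for medians. \citet{pt} began the study of how well such mechanisms approximate the maximum distance. The factor of 2 for any facility between the extreme agents is standard, and is how \citet{agrawal} prove \mm\ robust. \citet{chan} characterize \mm\ on the real line by its guarantees for this objective.

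Other work considers utilities. At $\gamma=1/2$, \mmg\ ignores the prediction and is called \mon. \citet[Theorem~12]{lam} show by a case analysis that it $3/2$-approximates the minimum utility (see also \citealp{walsh24}). \citet{walshequit} uses the fact that it gives every agent utility at least $1/2$.

The closest argument to ours is that of \citet[Theorem~3.2]{aziz}, for a different mechanism and objective. They put the facility at the truncated prediction itself, and bound the ratio of the largest utility to the smallest. In our notation, they observe that the minimum utility is always at least $\gamma$, and is at least $1-\gamma$ if truncation moves a correct prediction. We use the same two observations. Paired with their upper bound of 1 on utility, these would give only $1/\gamma$-robustness and $1/(1-\gamma)$-consistency. What we add is that both observations carry over to \mmg, where pairing them with the upper bound $(1+u)/2$ gives the exact constants. Our tight instances for one facility are those of \citet{walsh25}, whose proof is the only earlier one of the full theorem that we know.

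\section{Formal background}

There are $n$ agents, at locations $x_1\le\dots\le x_n$ in $[0,1]$. A facility at $y$ has {\em maximum distance} $d=\max_i|x_i-y|$ and {\em minimum utility} $u=1-d$. Both objectives are optimized at the midpoint $(x_1+x_n)/2$, where they take the values
\[
d^*=(x_n-x_1)/2, \qquad u^*=1-d^*.
\]

A mechanism chooses $y$ from the reported locations and a prediction $\pi\in[0,1]$. The prediction is {\em correct} if it equals the midpoint. The mechanism is {\em strategy proof} if, for each fixed prediction, no agent can bring the facility closer by changing their own report. It is {\em $\rho$-robust} for maximum distance if $d\le\rho d^*$ on all inputs, and for minimum utility if $u^*/u\le\rho$ on all inputs. It is {\em $\rho$-consistent} if the same holds on all inputs with a correct prediction. A positive number divided by zero is read as $\infty$. A bound is {\em tight} if no smaller $\rho$ works.

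For $\gamma\in[0,1/2]$, the \mmg\ mechanism computes
\[
p=\max(\gamma,\min(\pi,1-\gamma)), \qquad y=\max(x_1,\min(p,x_n)),
\]
where $x_1$ and $x_n$ are the smallest and largest reports. Thus $p$ is the point of $[\gamma,1-\gamma]$ nearest to $\pi$, and $y$ is the point of $[x_1,x_n]$ nearest to $p$. The case $\gamma=0$ is \mm.

\section{Single facility}

We now prove Theorem~3 of \citet{walsh25}, with tightness made explicit.

\begin{theorem}\label{thm:main}
Let $\gamma\in[0,1/2]$. Then \mmg\ is strategy proof. For minimum utility, it is $\frac{2-\gamma}{2-2\gamma}$-consistent and $\frac{1+\gamma}{2\gamma}$-robust. For maximum distance, it is $2$-robust, $2$-consistent if $\gamma>0$, and $1$-consistent if $\gamma=0$. All these bounds are tight for every $n\ge2$.
\end{theorem}

\begin{proof}
The facility and all the agents lie in $[x_1,x_n]$, so $d\le2d^*$. This gives 2-robustness and 2-consistency for maximum distance. In terms of utility it says $u^*\le(1+u)/2$, that is,
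\begin{equation}\label{eq:key}
\frac{u^*}{u}\le\frac12+\frac1{2u}.
\end{equation}

{\em Robustness.} Since $y$ lies between $p$ and each $x_i$, every agent is at least as close to $y$ as to $p$. All of $[0,1]$ is within $1-\gamma$ of $p$. Hence $u\ge\gamma$, and \eqref{eq:key} gives $u^*/u\le\frac{1+\gamma}{2\gamma}$.

{\em Consistency.} Let $\pi$ be the midpoint. If $p=\pi$, as always happens when $\gamma=0$, then $y=\pi$ is optimal. Otherwise, by symmetry, suppose $\pi<p=\gamma$. As $p$ is right of the midpoint, the agent farthest from $p$ is at $x_1$, at distance $\gamma-x_1\le\gamma$. Hence $u\ge1-\gamma$, and \eqref{eq:key} gives $u^*/u\le\frac{2-\gamma}{2-2\gamma}$.

{\em Strategy proofness.} An agent at $y$ cannot gain, so by symmetry let $x_i<y$. Then $y=\min(p,x_n)$ and $i\ne n$. Whatever agent $i$ reports, the largest report is still at least $x_n$, so the facility stays at or to the right of $y$.

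{\em Tightness.} Put one agent at $0$ and the rest at $p$. Then $y=p$ and $d=p=2d^*$, so \eqref{eq:key} is an equality with $u=1-p$. The prediction $\pi=1$ gives $p=1-\gamma$ and attains both robustness bounds. The prediction $\pi=\gamma/2$ gives $p=\gamma$, is correct, and attains both consistency bounds if $\gamma>0$. If $\gamma=0$, the consistency bounds are 1 and cannot be improved.
\end{proof}

\citet{walsh25} leaves other utility functions for future work. The same proof handles them, since linearity was used only to turn bounds on distance into a ratio.

\begin{theorem}\label{thm:general}
Let $\gamma\in[0,1/2]$. Suppose each agent has utility $\phi(|x_i-y|)$, where $\phi:[0,1]\to(0,\infty)$ is non-increasing, and let
\[
R(s)=\sup_{0\le t\le s}\frac{\phi(t/2)}{\phi(t)}.
\]
For minimum utility, \mmg\ is $R(\gamma)$-consistent and $R(1-\gamma)$-robust. Both bounds are tight for every $n\ge2$.
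\end{theorem}

\begin{proof}
As $d^*\ge d/2$, the ratio $\phi(d^*)/\phi(d)$ is at most $\phi(d/2)/\phi(d)$. We saw above that $d\le1-\gamma$ always. We also saw that a correct prediction gives either $d\le\gamma$ or an optimal facility, whose ratio is $1\le R(\gamma)$.

For tightness, put one agent at $0$ and the rest at some $t\le p$. Then $y=t$ and the ratio is $\phi(t/2)/\phi(t)$. The prediction $\pi=1$ allows any $t\le1-\gamma$, and the correct prediction $\pi=t/2$ allows any $t\le\gamma$.
\end{proof}

\section{Two facilities}

Measuring distances to the truncated prediction also works for two facilities. Each agent now uses the nearer facility, and utility is again one minus distance. We write $d^*$ and $u^*$ for the optimal values over all pairs of locations. Predictions $\pi_1\le\pi_2$ in $[0,1]$ are correct if they form an optimal pair, so that every agent is within $d^*$ of one of them.

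For $\lambda\in[0,1/4]$, the \mml\ mechanism of \citet{walsh25} moves $\pi_1$ to the nearest point $p_1$ of $[\lambda,1-3\lambda]$, and $\pi_2$ to the nearest point $p_2$ of $[3\lambda,1-\lambda]$. Note that $p_1\le p_2$. It then locates facility $j$ at the point of $[x_1,x_n]$ nearest to $p_j$.

\begin{theorem}\label{thm:two}
Let $\lambda\in[0,1/4]$. Then \mml\ is strategy proof. For minimum utility, it is $\frac1{1-\lambda}$-consistent and $\frac1{3\lambda}$-robust. Both bounds are tight for every $n\ge2$.
\end{theorem}

\begin{proof}
Facility $j$ is located by \mm\ with prediction $p_j$. By Theorem~\ref{thm:main}, no agent can bring either facility closer.

Take an agent at $x$, and let $e=\min_j|x-p_j|$. As before, this agent travels at most $e$. We claim that $e\le1-3\lambda$, and that $e\le\max(\lambda,d^*)$ if the predictions are correct. Then $u\ge3\lambda$ always, and correct predictions give $u\ge\min(1-\lambda,u^*)$. Both bounds follow since $u^*\le1$.

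Suppose $x\le p_1$. Then $e=p_1-x\le1-3\lambda$. Also $p_1\le\max(\lambda,\pi_1)$, and correct predictions give $x\ge\pi_1-d^*$, so that $e\le\max(\lambda,d^*)$. The case $x\ge p_2$ is symmetric.

Suppose $p_1<x<p_2$. Then $e\le(p_2-p_1)/2\le1/2-\lambda\le1-3\lambda$. If $e>\lambda$, then $p_2-p_1>2\lambda$, which forces $p_1<1-3\lambda$ and $p_2>3\lambda$. Hence $\pi_1\le p_1<x<p_2\le\pi_2$, and correct predictions give $e\le d^*$. This proves the claim.

For tightness, put one agent at $0$ and the rest at $1$, so that $u^*=1$. The correct predictions $(0,1)$ give facilities at $\lambda$ and $1-\lambda$, and $u=1-\lambda$. The predictions $(0,0)$ give facilities at $\lambda$ and $3\lambda$, and $u=3\lambda$.
\end{proof}

Theorem~7 of \citet{walsh25} states a consistency of $\frac{2-\lambda}{2-2\lambda}$ and a robustness of $\frac{3+2\lambda}{2(1+2\lambda)}$ for this mechanism. The instances above exceed the first for all $\lambda\in(0,1/4]$, and the second for all $\lambda\in[0,1/4]$. For example, at $\lambda=1/4$, agents at $0$ and $1$ get facilities at $1/4$ and $3/4$. The ratio is $4/3$, whereas the stated bounds are both $7/6$.

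\section{Conclusions}

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|}\hline
mechanism & objective & consistency & robustness\\\hline
\mmg, $\gamma=0$ & max distance & $1$ & $2$\\
\mmg, $\gamma>0$ & max distance & $2$ & $2$\\
\mmg & min utility & $\frac{2-\gamma}{2-2\gamma}$ & $\frac{1+\gamma}{2\gamma}$\\\hline
\mmg & min utility under $\phi$ & $R(\gamma)$ & $R(1-\gamma)$\\
\mml & min utility & $\frac1{1-\lambda}$ & $\frac1{3\lambda}$\\\hline
\end{tabular}
\caption{Tight bounds for $n\ge2$ agents on $[0,1]$. The first three rows are Walsh's, reproved in Theorem~\ref{thm:main}. The last two are Theorems~\ref{thm:general} and~\ref{thm:two}.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the bounds proved here. For a single facility, each of the two steps of \mmg\ has one job. Truncating the prediction bounds the minimum utility from below. Moving the facility between the extreme agents harms no agent, and ensures that the optimum is at most halfway between the utility achieved and 1. Together these facts give the mechanism's exact trade-off between consistency and robustness.

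\end{document}
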